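# Unknown branch lengths can raise the sequence length of phylogeny reconstruction from logarithmic to polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random function on a domain of bounded size can be inverted from boundedly many trials if its distributions are well separated in Hellinger distance. We show that this can fail in phylogenetics, for every method, once branch lengths are nuisance parameters. For the symmetric model on five or more states we construct clock-like trees with $n$ leaves and bounded edge lengths. Their interior edges are slightly longer than the Kesten–Stigum bound, and their pendant edges are tuned to a critical length. Each tree is at constant Hellinger distance from every Markov model with the same states on any other topology, and $O(\log n)$ sites recover it when the pendant lengths are given. When these lengths are known only up to a polynomially small error, every method needs polynomially many sites. For these trees we determine the exponent asymptotically as the interior length approaches the bound. We also obtain polynomial lower bounds, at constant separation, for an open set of time-reversible models and for Kimura models arbitrarily close to the Jukes–Cantor model.

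## 1 Review of the problem

A random function assigns to each element $a$ of a finite set $A$ a distribution on a finite set $U$. To invert it is to recover $a$ from $k$ independent trials. Steel and Székely [13] proved that if the distribution of $a$ is at Hellinger distance at least $\delta$ from all the others, then maximum likelihood estimation (MLE) has error probability at most $\eta$ as soon as

$$k>\frac{2}{\delta^2}\log\frac{|A|}{\eta}.\tag{1}$$

In a *parametric* random function the distribution also depends on an unknown nuisance parameter. The motivating case is phylogeny reconstruction, where $a$ is a tree topology, the nuisance parameter is the vector of branch lengths, and a trial is a site of an alignment. Examples in [13, 14] show that parametric MLE obeys no bound like (1). Those examples are designed to defeat one estimator, and they are not phylogenetic. They leave open whether unknown branch lengths are a real obstacle to finding a tree.

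Later work has suggested that they are not. Steel conjectured that $O(\log n)$ sites suffice for $n$ leaves when edges are short enough for ancestral states to be reconstructed. For the symmetric two-state model this was proved by Mossel [5] for balanced trees, and by Daskalakis, Mossel and Roch [2] for general trees with lengths on a grid. Below the Kesten–Stigum bound, Roch [8] treated reversible models, and Roch and Sly [9] treated MLE over a grid by bounding distances between distributions. Mossel, Roch and Sly [6] went beyond that bound for balanced trees and large alphabets. The polynomial lower bounds of [5, 6] concern trees whose ancestral states are lost, and they hold even when the lengths are known.

The purpose of this paper is to give a polynomial lower bound that is caused by the nuisance parameters alone. Take the symmetric model on $q\ge5$ states, and let $\tau_*$ be its Kesten–Stigum length. We construct trees with interior edges of length about $(1+\beta)\tau_*$, for small fixed $\beta>0$, and with critically tuned pendant edges of bounded length. They have the following properties.

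* Every ancestral state can be estimated with a constant advantage, and every wrong topology is at constant Hellinger distance, whatever its edge parameters (Theorem 2).
* If the pendant lengths are given, $O(\log n)$ sites suffice (Theorem 2).
* If they are not given, the hardest of these families needs $n^{(2/3+o(1))\beta}$ sites, where $o(1)$ refers to $\beta\to0$. Up to a logarithmic factor, that many also suffice. The lower bound holds for every method, even when only three topologies are possible (Theorem 3 and Corollary 4).

The cause is an unstable equilibrium. In the models we consider, just beyond the Kesten–Stigum bound, weak information about ancestral states dies out on its way up the tree [3], while strong information survives [10]. We place the leaves on the boundary between these two behaviours. Ignorance of the lengths costs very little information at the bottom of the tree, but the loss grows by a constant factor at each level.

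The second-order expansion of the information is due to Sly [10]; see also [4] for asymmetric two-state chains and [7] for a general, non-rigorous treatment of its fixed points. The main new step here is an expansion for the *difference* between two levels of information, with an error proportional to that difference.

## 2 Distances, models and messages

For distributions on a finite set, write $d(\mu,\nu)=\sum|\mu-\nu|$ and $d_H^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$. We use the standard inequalities (see [13] for the first three)

$$d\le 2d_H,\qquad d(\mu^k,\nu^k)\le2\sqrt k\,d_H(\mu,\nu),\qquad \tfrac12d^2\le d_{KL}\le\chi^2.\tag{2}$$

### 2.1 Models and trees

Let $Q$ be an irreducible reversible rate matrix on a set $S$ of $q$ states, with stationary distribution $\pi$. An edge of length $\ell$ has transition matrix $e^{\ell Q}$, and the root state has distribution $\pi$. For functions on $S$ put $\langle f,g\rangle=\sum_s\pi(s)f(s)g(s)$, and let $H$ be the space of functions of mean zero.

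Scale $Q$ so that its largest nonzero eigenvalue is $-1$. Let $E\subseteq H$ be the corresponding eigenspace, with orthonormal basis $\psi_1,\dots,\psi_r$, and let $\Pi$ be the orthogonal projection onto $E$. We call $Q$ *skew* if

(i) the permutations of $S$ that preserve $Q$ act irreducibly on $E$ (this is automatic if $r=1$);

(ii) the functions in $E$ separate the states;

(iii) $\sum_{i,j,l}\langle\psi_i\psi_j,\psi_l\rangle^2>2r$.

Examples are given in Section 6.1. Put $\tau_*=\frac12\log2$, and for $\tau>\tau_*$ put

$$\theta=e^{-\tau},\qquad \beta=\tau/\tau_*-1,\qquad\gamma=\beta\log 2,\qquad\text{so that}\quad 2\theta^2=e^{-\gamma}.$$

Let $n=2^{h+4}$, $t\ge1$ and $0<\varepsilon\le1/10$. In the complete rooted binary tree with $n$ leaves, call a subtree with two leaves a *cherry* and one with four leaves a *block*. Assign lengths as follows.

* The leaves have age $0$, and the root of each block has age $t+\tau$.
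* In each block one cherry has age $t+\varepsilon$ and the other has age $t-\varepsilon$.
* Every edge above the blocks has length $\tau$.

Let $\mathcal T=\mathcal T(n,\tau,t,\varepsilon)$ be the set of all leaf labellings of this weighted tree. The task is to recover the unrooted topology, knowing $Q,\tau,t$ and $\varepsilon$. Given the topology, the only nuisance parameters are the *orientations* of the blocks, which say which of the two cherries is older.

Block roots have *level* $0$, their parents have level $1$, and so on. The four subtrees rooted at level $h$ are the *main subtrees*.

### 2.2 Messages

If $Y$ is an observation of a state $\sigma\sim\pi$, its *message* is the random function

$$\xi(s)=\frac{\mathbb P[\sigma=s\mid Y]}{\pi(s)}-1.$$

It lies in the compact convex set $K=\{\xi\in H:\xi\ge-1\}$, and $\mathbb E\xi=0$. If $Y'$ is a function of $Y$, its message is $\xi'=\mathbb E[\xi\mid Y']$. We then call $(\xi,\xi')$ a *pair*.

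Suppose that a vertex has edges with matrices $P_1,P_2$ to two children, whose messages are $\xi,\eta$. Put $u=P_1\xi$ and $v=P_2\eta$. By Bayes' rule the message at the vertex is

$$u\oplus v=\frac{u+v+uv-\langle u,v\rangle}{1+\langle u,v\rangle},$$

and the two observations have joint density $1+\langle u,v\rangle$ with respect to the product of their marginals. So the mean of any function $f$ of the new message is

$$\mathbb E\,\Phi_f(\xi,\eta),\qquad \Phi_f(\xi,\eta)=(1+\langle u,v\rangle)\,f(u\oplus v),\tag{3}$$

where now $\xi$ and $\eta$ are independent.

Fix a topology and give the blocks independent uniform orientations. Disclose each orientation independently with probability $p$, where $p\in\{0,\frac12\}$. At a vertex of level $j$ we consider two messages from one site:

* $\xi_j$ uses the leaves below the vertex and all their orientations;
* $\xi_j'$ uses those leaves and only the disclosed orientations.

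They form a pair, and (3) defines their laws for all $j\ge0$. All choices of orientations give isomorphic weighted trees, so $\xi_j$ has the same law for each fixed choice.

For later use in Section 6.2, we list what the analysis of (3) requires. Let $(\cdot,\cdot)$ be an inner product on $H$, with norm $|\cdot|$, for which $\Pi$ is orthogonal. Regard second moments $\mathbb E\,\xi\otimes\xi$ as symmetric operators, with Hilbert–Schmidt norm $\|\cdot\|$, and put $\mathcal LZ=P_1ZP_1^*+P_2ZP_2^*$. Uniformly for small $\gamma$, we need the following.

**(P1)** Each $P_i$ preserves $\pi$, has entries bounded away from $0$, and commutes with $\Pi$. Also $|P_i\xi|\le\theta|\xi|$ on $H$, with equality on $E$.

**(P2)** There are a constant $\rho<1$ and a linear space $\mathcal S$, containing $\Pi$ and the second moments of all $\xi_j$ and $\xi_j'$, such that $\|\mathcal LZ\|\le\rho\|Z\|$ whenever $Z\in\mathcal S$ and $\operatorname{tr}\Pi Z=0$.

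**(P3)** For independent $u,v$ with second moment $\theta^2\Pi/r$, the number
$$\kappa=\mathbb E\big[\,|\Pi(uv)|^2-2(\Pi u,\Pi v)\langle u,v\rangle\big]$$
is at least a positive constant.

For a skew model take $(\cdot,\cdot)=\langle\cdot,\cdot\rangle$ and $P_1=P_2=e^{\tau Q}$. Then (P1) is clear. Condition (iii) gives (P3), because
$$\kappa=\theta^4r^{-2}\Big(\sum_{i,j,l}\langle\psi_i\psi_j,\psi_l\rangle^2-2r\Big).$$
For (P2), let $\mathcal S$ consist of the symmetric operators that commute with the symmetries of $Q$. If $Z\in\mathcal S$, then $\Pi Z\Pi$ is a multiple of $\Pi$ by (i), so it vanishes when $\operatorname{tr}\Pi Z=0$. In an eigenbasis of $Q$, any remaining entry of $Z$ is multiplied under $\mathcal L$ by at most $e^{-(\mu-1)\tau_*}$, where $-\mu<-1$ is the next eigenvalue of $Q$.

## 3 An unstable equilibrium

In this section the constants implied by $O(\cdot)$ and $\asymp$ depend only on the model, and not on $\gamma,\varepsilon,t,p$ or $j$. For a pair $(\xi,\xi')$ with second moments $\Sigma,\Sigma'$, put

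$$\Delta=\Sigma-\Sigma'=\mathbb E(\xi-\xi')^{\otimes2},\qquad y=\operatorname{tr}\Pi\Delta,$$
$$V=\mathbb E|\xi|^2,\qquad D=\operatorname{tr}\Delta,\qquad M=\mathbb E|\xi|^8,\qquad W=\mathbb E|\xi|^8-\mathbb E|\xi'|^8.$$

If $y>0$, the *defect* of the pair is $(\|\Delta-y\Pi/r\|+W)/y$. A subscript $+$ refers to the pair one level higher.

For $f(\xi)=|\Pi\xi|^2$, the term of bidegree $(2,2)$ in the Taylor series of $\Phi_f$ is
$$|\Pi(uv)|^2-2(\Pi u,\Pi v)\langle u,v\rangle.$$
Its mean for independent $\xi,\eta$ is a bilinear function $B$ of their second moments. By (P1), $B(\Pi/r,\Pi/r)=\kappa$.

**Lemma 1** *For every pair and every $0<\nu\le1$,*

$$\Delta_+=\mathcal L\Delta+O(VD),\qquad W_+\le\tfrac78W+O(VD),\tag{4}$$
$$y_+=e^{-\gamma}y+B(\Delta,\Sigma)+B(\Sigma',\Delta)+O\big(\nu VD+\nu^{-5}(VW+DM)\big).\tag{5}$$

**Proof.** Put $\delta=\xi-\xi'$ and $\xi^a=\xi'+a\delta$. Since $\mathbb E[\delta\mid\xi']=0$, Taylor's formula gives, for smooth $g$,

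$$\mathbb Eg(\xi)-\mathbb Eg(\xi')=\mathbb E\int_0^1(1-a)\,g''(\xi^a)[\delta,\delta]\,da.\tag{6}$$

The Hessian of $|z|^8$ lies between $8|z|^6$ and $56|z|^6$ times the identity. Hence

$$8\,\mathbb E\int_0^1(1-a)|\xi^a|^6|\delta|^2da\le W=O(D).\tag{7}$$

Let $(\eta,\eta')$ be an independent copy of $(\xi,\xi')$, and let $f$ be a polynomial. By (P1), $1+\langle u,v\rangle=\langle1+u,1+v\rangle$ is bounded away from $0$ on $K\times K$. So the derivatives of $\Phi=\Phi_f$ of any fixed order are bounded there. Apply (6) to the pair $(\eta,0)$ in the second variable, and then to $(\xi,\xi')$ in the first. This gives

$$\begin{aligned}\mathbb E\Phi(\xi,\eta)-\mathbb E\Phi(\xi',\eta)={}&\mathbb Ef(P_1\xi)-\mathbb Ef(P_1\xi')\\&+\mathbb E\int_0^1\!\!\int_0^1(1-a)(1-b)\,\partial_1^2\partial_2^2\Phi(\xi^a,b\eta)[\delta,\delta,\eta,\eta]\,da\,db.\end{aligned}\tag{8}$$

There is a symmetric formula for $\mathbb E\Phi(\xi',\eta)-\mathbb E\Phi(\xi',\eta')$. By (3), the two differences add up to $\mathbb Ef(\xi_+)-\mathbb Ef(\xi'_+)$. The moments of $|\xi'|$ are at most those of $|\xi|$, so both double integrals are $O(VD)$.

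Taking $f(\xi)=\xi\otimes\xi$ gives the first part of (4). For $f(\xi)=|\xi|^8$, formulas (6) and (7) give $\mathbb Ef(P_i\xi)-\mathbb Ef(P_i\xi')\le7\theta^8W$. Since $14\theta^8\le7/8$, the second part follows.

Finally take $f(\xi)=|\Pi\xi|^2$. The terms outside the integrals add up to $2\theta^2y$. If we evaluate the fourth derivative in (8) at $(0,0)$, the integral becomes $B(\Delta,\Sigma)$. The error made is at most a constant times
$$V\,\mathbb E\int_0^1(1-a)|\xi^a||\delta|^2da+D\,\mathbb E|\eta|^3.$$
Now use $|z|\le\nu+\nu^{-5}|z|^6$ and (7). The symmetric formula contributes $B(\Sigma',\Delta)$ with the same error bound. $\square$

We apply Lemma 1 to three pairs: $(\xi_j,0)$, $(\xi_j',0)$ and $(\xi_j,\xi_j')$. Their values of $y$ are, respectively,

$$x_j=\mathbb E|\Pi\xi_j|^2,\qquad x_j'=\mathbb E|\Pi\xi'_j|^2,\qquad y_j=x_j-x_j'.$$

**Lemma 2** *There are constants $t_0,C_0\ge1$ such that for $t\ge t_0$ we have*
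$$x_0\asymp x_0'\asymp e^{-2t},\qquad y_0\asymp\varepsilon^2e^{-4t},$$
*and the three defects at level $0$ are at most $C_0$.*

**Proof.** A leaf in state $a$ has message $\zeta_a=\mathbf 1_a/\pi(a)-1$. A cherry of age $t+z$ with leaf states $a,b$ sends to the root of its block the message

$$m_{ab}(z)=e^{(\tau-z)Q}(u\oplus v),\qquad u=e^{(t+z)Q}\zeta_a,\quad v=e^{(t+z)Q}\zeta_b.$$

The functions $u,v$ and their $z$-derivatives are $O(e^{-t})$. Therefore
$$m_{ab}(z)=e^{(t+\tau)Q}(\zeta_a+\zeta_b)+e^{(\tau-z)Q}\big(uv-\langle u,v\rangle\big)+O(e^{-3t}),$$
and the $z$-derivative of the error is also $O(e^{-3t})$. The first term does not depend on $z$. Put $F_{ab}=\Pi(\Pi\zeta_a\cdot\Pi\zeta_b)$. As $t\to\infty$, uniformly for $|z|\le1/10$,

$$\frac{d}{dz}m_{ab}=O(e^{-2t}),\qquad\frac{d}{dz}\Pi m_{ab}=-e^{-2t-\tau-z}\big(F_{ab}+o(1)\big).$$

If the leaves of a block are in states $a,b,a',b'$, the two orientations give the messages $\xi^\pm=m_{ab}(\pm\varepsilon)\oplus m_{a'b'}(\mp\varepsilon)$. Integrating over $-\varepsilon\le z\le\varepsilon$, we obtain $\xi^+-\xi^-=O(\varepsilon e^{-2t})$ and

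$$\Pi(\xi^+-\xi^-)=-2\sinh(\varepsilon)\,e^{-2t-\tau}\big(F_{ab}-F_{a'b'}+o(1)\big).$$

The functions $\Pi\zeta_a$ span $E$, so by (iii) the $F_{ab}$ are not all zero. Their average under $\pi\otimes\pi$ is zero, so they are not all equal.

Under either orientation, every leaf pattern has probability bounded away from $0$. So the posterior probability $w$ of the orientation $+$, given the leaves, is bounded away from $0$ and $1$. Since
$$\Delta_0=(1-p)\,\mathbb E\big[w(1-w)(\xi^+-\xi^-)^{\otimes2}\big],$$
we get $y_0\asymp\operatorname{tr}\Delta_0\asymp\varepsilon^2e^{-4t}$.

Both $\xi_0$ and $\xi_0'$ equal $e^{(t+\tau)Q}(\zeta_a+\zeta_b+\zeta_{a'}+\zeta_{b'})+O(e^{-2t})$. Hence $x_0$, $x_0'$, $\mathbb E|\xi_0|^2$ and $\mathbb E|\xi'_0|^2$ are all of order $e^{-2t}$. So each of the three pairs has $D=O(y)$, and (7) bounds its defect. $\square$

Put $x_*=\gamma/\kappa$ and $\rho_1=\max\{\rho,7/8\}$.

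**Lemma 3** *For each $0<\alpha<1$ there is a $j_0$ such that the following holds for all sufficiently small $\gamma$. Suppose that $t\ge t_0$ and that $x_i\le2x_*$ for all $i\le j$. Then the three defects at level $j$ are at most $C_0\rho_1^j+O(\gamma)$, and each of $x_j,x_j',y_j$ changes by a factor $1+O(\gamma)$ in the next step. If also $j\ge j_0$, then, with an error of at most $\alpha\gamma/4$ in each formula,*

$$\log\frac{x_{j+1}}{x_j}=-\gamma+\kappa x_j,\qquad\log\frac{x'_{j+1}}{x'_j}=-\gamma+\kappa x'_j,\qquad\log\frac{y_{j+1}}{y_j}=-\gamma+\kappa(x_j+x_j').\tag{9}$$

**Proof.** Suppose that the defects at some level $i\le j$ are at most $2C_0$. Then each of the three pairs has $V=O(x_i)=O(\gamma)$ and $D=O(y)$.

Write $\Delta=y\Pi/r+Z$, so that $Z\in\mathcal S$ and $\operatorname{tr}\Pi Z=0$. By (P1) we have $\mathcal L\Pi=e^{-\gamma}\Pi$ and $\operatorname{tr}\Pi\mathcal LZ=0$. So (4) and (P2) give
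$$y_+=(1+O(\gamma))y,\qquad\|Z_+\|+W_+\le\rho_1(\|Z\|+W)+O(\gamma y).$$
Each new defect is therefore at most $\rho_1$ times the old one, plus $O(\gamma)$. For small $\gamma$, induction gives the first two assertions.

Now fix a small $\nu$. If $j_0$ is large and $\gamma$ is small, the defects at a level $j\ge j_0$ are at most $\nu^6$. For the pair $(\xi_j,\xi_j')$, formula (5) then becomes
$$y_{j+1}/y_j=e^{-\gamma}+\kappa(x_j+x_j')+O(\nu\gamma).$$
For the other two pairs the same formula holds with $x_j$, respectively $x_j'$, in place of $x_j+x_j'$. Taking logarithms adds an error $O(\gamma^2)$. Choosing $\nu$ to be a small multiple of $\alpha$ proves (9). $\square$

**Theorem 1** *Let $Q$ be skew and $0<\alpha<1$, and let $\tau>\tau_*$ be sufficiently close to $\tau_*$. There are constants $c,C>0$, depending only on $Q,\alpha,\tau$, with the following property. For every $0<\varepsilon\le1/10$ there is a $t\in[1,C]$ such that, for all $j\ge0$ and both values of $p$,*

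$$x_j\ge c,\qquad\mathbb E|\xi_j'|^2\le Cx_j',\tag{10}$$
$$c\min\{1,\ \varepsilon^{-2}e^{-(1+\alpha)\gamma j}\}\le x_j'\le C\varepsilon^{-2}e^{-(1-\alpha)\gamma j}.\tag{11}$$

**Proof.** Each $x_j$ is a continuous function of $t$ and does not depend on $p$. By Lemma 2, for small $\gamma$ there is an interval $J\subset[t_0,\infty)$ on which $x_*/3\le x_0\le7x_*/4$, with these two values taken at its ends. On $J$ we have $e^{-2t}\asymp\gamma$, so $t\le C$.

Let $I=[(1-\alpha/2)x_*,(1+\alpha/2)x_*]$. Let $J_+$ be the set of $t\in J$ for which the first term of $(x_j)_{j\ge j_0}$ outside $I$ lies above $I$. Let $J_-$ be the set for which it lies below. By Lemma 3, $x_j=(1+O(j_0\gamma))x_0$ for $j\le j_0$. So for small $\gamma$ one end of $J$ lies in $J_+$ and the other in $J_-$, and Lemma 3 applies until the sequence leaves $I$.

By (9), if the sequence hits an endpoint of $I$, it leaves $I$ on that side at the next step. So for $t\in J_+$ all terms before the exit lie strictly above the lower endpoint. By continuity, $J_+$ is open in $J$. The same holds for $J_-$. Since $J$ is connected, some $t\in J$ lies in neither set.

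For this $t$ we have $x_j\in I$ for all $j\ge j_0$. Hence Lemma 3 applies at every level, and (10) follows. Subtracting the third formula of (9) from the second gives
$$-(1+\alpha)\gamma\le\log\frac{x'_{j+1}}{y_{j+1}}-\log\frac{x'_j}{y_j}\le-(1-\alpha)\gamma\qquad(j\ge j_0).$$
By Lemmas 2 and 3, the ratio $x_j'/y_j$ lies between $c\varepsilon^{-2}$ and $C\varepsilon^{-2}$ for $j\le j_0$. Since $x_j'+y_j=x_j$ lies between two positive constants, (11) follows. $\square$

We call such a $t$ *critical*. In the next two sections $Q,\alpha,\tau$ are as in Theorem 1 and $t$ is critical. The constants $c,C$ may change from line to line, but never depend on $n$ or $\varepsilon$. Note that $e^{\gamma h}=(n/16)^\beta$.

## 4 Inversion with known branch lengths

A *branch* at an interior vertex of an unrooted tree is a component left by deleting that vertex. A *Markov model* on a tree has state set $S$, an arbitrary root distribution and arbitrary transition matrices.

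**Theorem 2** *Let $Q,\alpha,\tau$ be as in Theorem 1, let $t$ be critical, and let $T\in\mathcal T$.*

*(a) The state at each interior vertex has mutual information at least $c$ with the leaves of each of its three branches.*

*(b) The leaf distribution of $T$ is at Hellinger distance at least $c$ from that of every Markov model on any other unrooted binary topology.*

*(c) If the pendant length of each leaf is given, the topology can be recovered from $C\log n$ sites with probability at least $1-1/n$.*

**Proof.** Say that a function $f$ on $S$ is *realized* at a vertex $v$ by a statistic $G$ if $\mathbb E[G\mid\sigma_v=s]=f(s)$ for all $s$. Let $\Sigma_j$ be the second moment of $\xi_j$. By Bayes' rule, at a vertex of level $j$ the statistic $\langle\xi_j,\psi_i\rangle$ realizes

$$f_i=\Sigma_j\psi_i,\qquad\text{where}\quad\Pi f_i=(x_j/r)\psi_i\ \text{ by (i)}.\tag{12}$$

*Claim.* For every branch $X$ at a vertex $v$ there is an $\mathbb R^q$-valued function $G_X$ of its leaves, bounded by $C$, such that the matrix $M_X=(\mathbb E[G_X\mid\sigma_v=s])_{s\in S}$ has $|\det M_X|\ge c$.

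Put $P=e^{\tau Q}$, and define
$$\mathcal F_0=\{1,f_1,\dots,f_r\},\qquad\mathcal F_{m+1}=\{(Pf)(Pg):f,g\in\mathcal F_m\}.$$
By multiplying statistics from the two children, we can realize every member of $\mathcal F_m$ at level $j+m$. The statistics are bounded in terms of $m$.

The span $U_m$ of $\mathcal F_m$ contains $1$ and the functions $P^mf_i$. Also $\theta^{-m}P^mf_i\to(x_j/r)\psi_i$ uniformly. So by (ii) and (10) there is an $m_0$ such that $PU_m$ separates the states for all $m\ge m_0$. We have $U_{m+1}\supseteq PU_m$. If equality holds for some $m\ge m_0$, then $PU_m$ is an algebra that separates the states, so it equals $\mathbb R^S$. Otherwise the dimension increases. Hence $U_{m_0+q}=\mathbb R^S$.

This argument applies throughout the compact set of tuples $(f_i)$ in $H$ with $|f_i|\le C$ and $\Pi f_i=(x/r)\psi_i$ for some $x\ge c$. So some $q$ members of $\mathcal F_{m_0+q}$ have determinant bounded away from $0$.

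Every branch at $v$ contains, within a bounded number of edges of $v$, either a leaf or the root of a complete subtree of level at least $m_0+q$. At a leaf we use the indicators of the states. The edge matrices have determinants bounded away from $0$, so the claim follows. Part (a) follows from the claim and (2).

For (b), let $T'$ be another topology, and root both trees at the same leaf. Take a minimal cluster of $T'$ that is not a cluster of $T$. It is the union of the leaf sets of two disjoint branches $X,X'$ of $T$, at distinct vertices $v,v'$. Let $Y$ be the branch at $v$ that is not $X$ and does not contain $v'$. Define $Y'$ at $v'$ in the same way. Put $N_{XY}=\mathbb E\,G_XG_Y^{\mathsf T}$, and consider

$$\Lambda=\det N_{XY}\det N_{X'Y'}-\det N_{XY'}\det N_{X'Y}.$$

This is a form of the determinant identity of [12]. In $T'$ an edge separates $X\cup X'$ from $Y\cup Y'$. So under any Markov model on $T'$ the four matrices factor through the state at one end of that edge, and $\Lambda=0$. Under $T$,
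$$|\Lambda|=|\det M_XM_{X'}M_YM_{Y'}|\,\Big(\prod_s\pi(s)\Big)^2\big(1-(\det P_{vv'})^2\big)\ge c,$$
where $P_{vv'}$ is the transition matrix of the path from $v$ to $v'$. Hence some entry of the four matrices differs by at least $c$ between the two models. These entries are means of bounded statistics. So $d\ge c$, and (2) gives (b).

For (c), note that two leaves $v,w$ at distance $L$ satisfy $\sum_i\mathbb E\psi_i(\sigma_v)\psi_i(\sigma_w)=re^{-L}$. Here $L\le2t+2\varepsilon$ for a cherry, $L=2t+2\tau$ for other pairs in a block, and $L\ge2t+4\tau$ otherwise. So $C\log n$ sites identify the cherries and the blocks. The given lengths then determine the orientations.

We continue level by level, as in [5]. Once the subtrees of level $j$ are known, we can compute their messages at every site. For two of them whose roots are at distance $L$, with messages $\xi$ and $\eta$,
$$\mathbb E\langle\Pi\xi,\Pi\eta\rangle=\sum_i\langle f_i,e^{LQ}f_i\rangle.$$
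Siblings have $L=2\tau$, and other pairs have $L\ge4\tau$. By (12) and the spectral decomposition of $Q$, the mean for siblings is larger by at least $(e^{-2\tau}-e^{-4\tau})x_j^2/r$. The statistic is bounded, and its variance is at most $(\mathbb E|\xi_j|^2)^2/\min\pi\le Cx_j^2$.

Apply Bernstein's inequality, with a union bound over the $O(n^2)$ pairs of true subtrees. All siblings are then identified correctly, with the required probability, as soon as

$$k\ge C\log n\cdot\max_{j\le h}x_j^{-2}.\tag{13}$$

By (10), this proves (c). $\square$

## 5 Inversion with unknown branch lengths

**Theorem 3** *Let $Q,\alpha,\tau$ be as in Theorem 1 and let $t$ be critical. Suppose that the orientations are not given.*

*(a) Any method that recovers the topology of every $T\in\mathcal T$ from $k$ sites with probability at least $1/2$ has*
$$k\ge c\min\{\varepsilon^{-2},\ \varepsilon^2n^{(1-\alpha)\beta}\}.$$
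*This holds even if the method is told the rooted topologies of the four main subtrees, so that only three topologies remain.*

*(b) If the symmetries of $Q$ act transitively on $S$, the bound in (a) improves to*
$$k\ge c\min\{\varepsilon^{-2},\ \varepsilon^4n^{2(1-\alpha)\beta}\}.$$

*(c) There is a method that recovers the topology of every $T\in\mathcal T$ with probability at least $1-1/n$ when*
$$k\ge C\log n\cdot\min\{\varepsilon^{-2},\ 1+\varepsilon^4n^{2(1+\alpha)\beta}\}.$$

**Proof.** Fix the main subtrees and one of the three ways of joining them. Choose the orientations uniformly at random, once for all sites. For $0\le i\le k$, let $\mu_i$ be the law of the data when the four roots of the main subtrees have their true joint law at sites $1,\dots,i$, and are independent with law $\pi$ at the other sites. Thus $\mu_k$ is the true law, and $\mu_0$ is the same for all three topologies.

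We first show that if $k\le c\varepsilon^{-2}$, then, with $p=1/2$,

$$d_{KL}(\mu_i,\mu_{i-1})\le C(x_h')^2.\tag{14}$$

Condition on the states of all block roots at the sites other than $i$. These states are independent of the orientations and of site $i$, and they have the same law in the two experiments. Given them, the leaves of a block at these $k-1$ sites have one of two laws $\lambda_\pm$, according to its orientation.

At a single site, the conditional probabilities of the leaf patterns are bounded away from $0$, and they differ by at most $C\varepsilon$ between the orientations. So (2) gives $d(\lambda_+,\lambda_-)\le C\varepsilon\sqrt k\le1$. We may therefore write
$$\lambda_\pm=\tfrac12\lambda_0+\tfrac12\tilde\lambda_\pm$$
for some probability distributions $\lambda_0,\tilde\lambda_\pm$.

It follows that the other sites can be simulated by someone to whom each orientation is disclosed with probability $1/2$. The simulation uses $\tilde\lambda_\pm$ in disclosed blocks and $\lambda_0$ in the rest, and it is the same under $\mu_i$ and $\mu_{i-1}$. By data processing, it is enough to prove (14) for the observation consisting of the leaves at site $i$ and the disclosed orientations.

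This observation gives a message $\eta_m$ at the root of each main subtree, $1\le m\le4$. Under $\mu_{i-1}$ these are independent copies of $\xi_h'$. If $\varpi$ is the true joint law of the four root states, the likelihood ratio is
$$\sum_{s_1,\dots,s_4}\varpi(s_1,\dots,s_4)\prod_{m=1}^4\big(1+\eta_m(s_m)\big).$$
The marginals of $\varpi$ equal $\pi$, so the terms with exactly one factor $\eta_m$ vanish. The ratio thus differs from $1$ by at most $C\sum_{m<m'}|\eta_m||\eta_{m'}|$. Hence $\chi^2\le C(\mathbb E|\xi'_h|^2)^2$, and (2) and (10) give (14).

By (2), (14) and the triangle inequality, $d(\mu_k,\mu_0)\le Ckx_h'$. If $k$ is below the bound in (a), then (11) makes this at most $1/5$ for each of the three topologies. The average success probability of any method is then at most $1/3+1/10<1/2$. This proves (a).

For (b), let a quadruple of symmetries of $Q$ act on the leaf states at site $i$, one symmetry in each main subtree. Every such transformation preserves $\mu_{i-1}$ and $\mu_0$. By transitivity, averaging $\mu_i$ over all of them gives $\mu_{i-1}$. So the invariant function $\log(\mu_{i-1}/\mu_0)$ has the same mean under $\mu_i$ as under $\mu_{i-1}$. Therefore
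$$d_{KL}(\mu_i,\mu_0)=d_{KL}(\mu_i,\mu_{i-1})+d_{KL}(\mu_{i-1},\mu_0).$$
Summing over $i$ and using (2) and (14) gives $d(\mu_k,\mu_0)\le C\sqrt k\,x_h'$. We conclude as before.

For (c), find the cherries and blocks as in Theorem 2(c). There are then two ways to proceed.

The first is to learn the orientations. The correlations within the two cherries of a block are $re^{-2(t\pm\varepsilon)}$. So $C\varepsilon^{-2}\log n$ sites determine all orientations, and Theorem 2(c) applies.

The second is to use the messages $\xi_j'$ with $p=0$, which need no orientations. The message $\xi_0'$ is a symmetric function of the two cherries. So its law given the state at the root of the block is the same for both orientations. The same is then true of every $\xi_j'$. In view of (10), the proof of (13) applies with $x_j'$ in place of $x_j$. By (11), $C(1+\varepsilon^4n^{2(1+\alpha)\beta})\log n$ sites suffice. $\square$

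## 6 Applications

### 6.1 Symmetric and time-reversible models

In the symmetric model on $q$ states we have $E=H$ and $r=q-1$, and (i) and (ii) hold. Since $\sum_i\psi_i(s)\psi_i(s')=q\mathbf 1_{s=s'}-1$, the sum in (iii) equals
$$q^{-2}\sum_{s,s'}(q\mathbf 1_{s=s'}-1)^3=(q-1)(q-2).$$
So this model is skew exactly when $q\ge5$.

For a two-state chain with stationary distribution $(\pi_0,\pi_1)$, the sum is $1/(\pi_0\pi_1)-4$. The chain is skew exactly when $\pi_0\pi_1<1/6$.

There are skew models on any number $q\ge2$ of states. Let $\pi$ have one sufficiently rare state. Let $\psi$ be an injective function of mean $0$ and norm $1$ that is close to the standardized indicator of that state, so that $\langle\psi^2,\psi\rangle^2>2$. For small $b>0$, the rates
$$Q(s,s')=\pi(s')\big(1+b+b\,\psi(s)\psi(s')\big),\qquad s\ne s',$$
are positive. They give eigenvalue $-1$ on $\psi$ and $-1-b$ on the rest of $H$. Conditions (i)–(iii) persist under small perturbations of this matrix. In particular, a nonempty open set of time-reversible DNA models is skew.

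**Corollary 4** *Let $Q$ be skew, let $0<\alpha<1$, and let $\beta>0$ be sufficiently small. For each $\varepsilon$ choose a critical $t$. Let $k(n,\varepsilon)$ be the least number of sites with which some method recovers every topology in $\mathcal T(n,\tau,t,\varepsilon)$ with probability at least $1/2$. Then, for large $n=2^{h+4}$,*
$$c\,n^{\frac12(1-\alpha)\beta}\le\sup_\varepsilon k(n,\varepsilon)\le C\,n^{\frac23(1+\alpha)\beta}\log n.$$
*For the symmetric model on $q\ge5$ states the lower bound improves to $c\,n^{\frac23(1-\alpha)\beta}$. If the pendant lengths are given, $C\log n$ sites suffice for every $\varepsilon$.*

**Proof.** Take $\varepsilon^{-2}=n^{\frac12(1-\alpha)\beta}$ in Theorem 3(a), and $\varepsilon^{-2}=n^{\frac23(1-\alpha)\beta}$ in Theorem 3(b). For the upper bound use Theorem 3(c) and the inequality $\min\{\varepsilon^{-2},1+\varepsilon^4N^2\}\le1+N^{2/3}$. The last assertion is Theorem 2(c). $\square$

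### 6.2 Kimura models close to Jukes–Cantor

The Jukes–Cantor model is the symmetric model on four states, and it gives equality in (iii). An arbitrarily small variation of the rates from edge to edge is enough to tip the balance.

Let $S=\mathbb Z_2\times\mathbb Z_2$, with uniform $\pi$ and nontrivial characters $e_1,e_2,e_3$. A *Kimura three-parameter matrix* is a stochastic matrix that has these characters as eigenvectors. It is a Jukes–Cantor matrix if their three eigenvalues are equal.

**Theorem 5** *For every $\eta>0$ there are $b,c>0$ such that, for all large $n=2^{h+4}$, there is a family of Kimura three-parameter models on three binary topologies with $n$ leaves, with the following properties.*

*(a) Every edge matrix is within $\eta$ of a Jukes–Cantor matrix, and its nontrivial eigenvalues lie in $[c,1-c]$.*

*(b) Every member is at Hellinger distance at least $c$ from every four-state Markov model on any other binary topology.*

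*(c) Any method that recovers the topology of every member with probability at least $1/2$ needs at least $n^b$ sites.*

**Proof.** Fix $g_1,g_2,g_3$ close to $1$ and not all equal, with indices taken modulo $3$. Use the same tree shape as before. In the blocks and above the main subtrees, use the Jukes–Cantor model with the same lengths as before. At each other vertex of a main subtree, give the two descending edges the stochastic matrices defined by
$$P_1e_i=\theta e_i,\qquad P_2e_i=\theta\sqrt{g_{i+1}/g_i}\;e_{i+1}.$$

The matrix $P_2$ is a Kimura step followed by an automorphism $\varphi$ of $S$ of order three. Relabel the state at each vertex by $\varphi^{-m}$, where $m$ counts the $P_2$-edges above it. Every edge matrix then becomes a Kimura matrix. The relabelling of the leaves is known, because it depends neither on the orientations nor on how the main subtrees are joined.

Take $E=H$, $r=3$ and $|\sum_i\xi_ie_i|^2=\sum_i\xi_i^2/g_i$. Both $P_1/\theta$ and $P_2/\theta$ are isometries of $H$, so (P1) holds.

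Translations of $S$ preserve the process and change the signs of the coordinates of a message. So all second moments are diagonal, and we let $\mathcal S$ be the space of diagonal operators. On $\mathcal S$ the map $\mathcal L$ is $\theta^2$ times the sum of the identity and a cyclic shift. Its norm on the operators of trace zero is $\theta^2$, so (P2) holds.

Since $e_{i+1}e_{i+2}=e_i$, we have
$$\kappa=\frac{2\theta^4}{9}\sum_i\Big(\frac{g_{i+1}g_{i+2}}{g_i}-g_i\Big).$$
Apply the inequality of arithmetic and geometric means to the three fractions in pairs. As the $g_i$ are not all equal, this gives $\kappa>0$, which is (P3).

Lemma 2 used (iii) only to show that some $F_{ab}$ is nonzero. That holds here because $e_1e_2=e_3$, and the change of norm affects only constants. So all of Section 3 applies. Take $\alpha=1/2$, a small $\beta$, and a critical $t$. Since $t$ is bounded, (a) holds.

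By Lemma 3 the defect of $(\xi_j,0)$ is small at all levels beyond a fixed one. At those levels $\mathbb E\langle\xi_j,e_i\rangle^2\ge c$ for each $i$. The statistics $1$ and $\langle\xi_j,e_i\rangle$ therefore realize $1$ and multiples of the $e_i$ that are bounded away from zero. This gives the claim in the proof of Theorem 2, and the determinant argument there gives (b).

The proof of Theorem 3(a) is unchanged. With $\varepsilon^{-2}=n^{\beta/4}$ it gives (c) for any $b<\beta/4$. $\square$

**Remarks.**

1. Let $A$ consist of the three topologies in Theorem 3(a), with $\varepsilon$ as in the proof of Corollary 4. If the orientations are known, then by (1) and Theorem 2(b) a bounded number of sites suffices. If they are nuisance parameters, the separation is still constant, but the number of sites needed is polynomial in $n$. So for these models no estimator has an error bound that tends to zero with $k$ and depends only on $|A|$, $k$ and the Hellinger separation.

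2. Steel, Székely and Mossel [11] asked whether testing a tree is easier than finding it. Suppose that a tree of $\mathcal T$ is proposed together with its lengths. Compare the empirical matrices $N_{XY}$ with their predicted values, for all $O(n^2)$ pairs of disjoint branches. By the proof of Theorem 2(b) and Hoeffding's inequality, with $C\log n$ sites this test accepts the proposed model with high probability. It also rejects, with high probability, any Markov model on another topology. Testing in this sense is logarithmic, while finding is polynomial.

3. The simulation in Section 5 also applies to ancestral states. Given $k\le c\varepsilon^{-2}$ sites from a main subtree with random orientations, the mutual information about its root state at any one site is at most $Cx_h'$. For $\varepsilon$ as in Remark 1 this tends to zero, although the topology is known and each length is known to within $\varepsilon$. In contrast, root reconstruction is robust to errors in the lengths for the symmetric two-state model with short edges [1].

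4. Our trees are finely tuned, and their pendant edges, though bounded, are long. The results therefore do not contradict the usual form of Steel's conjecture, in which *every* edge is shorter than the reconstruction threshold. They show that reconstructibility of the ancestral states of a particular tree does not imply logarithmic sequence length. We make no claim about the symmetric models on two, three or four states, or about interior lengths far from $\tau_*$.
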